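# Coalition Stability of Dynamic Net Metering with Shared Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without storage, Dynamic Net Energy Metering (D-NEM) prices an energy community so that no group of members gains by leaving. We ask what remains of this guarantee when members own fixed shares of a battery, and a departing group takes its share and runs the myopic schedule of generalized D-NEM. Renewables are arbitrary, and generation and consumption per unit of share are bounded. Generalized D-NEM, like every posted price based on aggregate renewables alone, can cost a member an amount linear in the horizon $T$. For $N$ members, we show that the smallest achievable worst-case gain from leaving is $\min\{N^{1/4}T^{1/2},T^{2/3}\}$, up to logarithmic factors in $T$. The upper bound is attained by a uniform, profit-neutral posted price, which is not computationally efficient. The lower bound holds for $N\ge4$, equal shares, flat rates and nondegenerate parameters, and it covers every causal dispatch with arbitrary ex-post transfers. For inflexible loads and flat rates, a linear-time rule achieves $O(T^{2/3})$ even against clairvoyant groups. No posted price has a better size-independent order.

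## I. Introduction

We study the stability of an energy community that owns a battery energy storage system (BESS) and faces the net energy metering (NEM) tariff of a distribution system operator (DSO). The D-NEM mechanism of Alahmed and Tong [1] posts one price per interval, computed from aggregate renewables. Without storage, it leaves every coalition at least as well off as it would be alone, on every realization.

With a BESS, [1] dispatches the battery myopically and credits each member a fixed share of its output. The resulting *generalized D-NEM* is stated there, without proof, to remain individually rational. That statement holds interval by interval if a member's outside battery is reset each time to its share of the community's state of charge (SoC). A member who leaves, however, would keep its own SoC. Energy that the community sells cheaply today might have been saved by that member for tomorrow.

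Each of the $2^N-1$ coalitions thus has its own counterfactual battery trajectory, whereas the operator has one battery and one price. How close to stable can the operator keep the community, and what would it gain by giving up the uniform ex-ante price?

### A. Related Work

Three lines of work bear on this question. The first concerns stable allocations in energy communities. Cost-causation pricing without storage is developed in [1], [2]. With storage and a horizon known in advance, the prosumer game is balanced [3], and stable allocations can be obtained by pricing [4], in the tradition of Owen [5]. These results do not cover a dispatch made without knowledge of the future. The recent threshold rule of [6] is causal and individually rational for deferrable loads, but its model has no shared battery. The market maker of [7] is analyzed in a mean-field equilibrium.

The second concerns sequential markets with storage. Uniform prices under rolling-window dispatch can leave storage with lost opportunity costs, which [8] removes through nonuniform prices. Cost recovery for non-merchant storage is studied in [9]. These criteria concern a participant's profit at the market's prices, not a coalition's outside option.

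The third is online learning. Average allocations can be steered to the core by approachability and related methods [10]–[12], when the planner distributes payoffs directly. Abernethy and Kale [13] use experts to compete with inventory-holding trading strategies, and our mixing of battery trajectories follows their idea. Treating all coalitions as experts gives a bound of order $\sqrt{NT}$, which is vacuous for $N\ge T$. To do better we borrow chaining [14], [15] and covers built from perceptron mistakes [16]. To our knowledge, the optimal rate for the present problem has not been identified before.

### B. Summary of Results and Contributions

The *shortfall* of a coalition is its standalone reward minus its reward in the community. Let
$$\Phi(N,T):=\min\{N^{1/4}T^{1/2},\,T^{2/3}\}.$$
The upper bounds assume bounded generation and consumption per unit of share. The lower bounds hold under the nondegeneracy condition of Sec. II-D.

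1. Every aggregate-based posted price, including generalized D-NEM, can leave a member with shortfall $\Omega(T)$ (Proposition 1).
2. One posted-price mechanism keeps the shortfall of every coalition, relative to its myopic schedule, at $O(\Phi\ln^{3/2}T)$. It also nearly preserves the welfare of generalized D-NEM (Theorem 1).
3. For $N\ge4$, every causal dispatch can leave a shortfall $\Omega(\Phi/\ln^{1/4}T)$, however the bill is divided afterwards (Theorem 2). In the worst case, uniform ex-ante pricing therefore costs at most logarithmic factors.
4. With inflexible loads and flat rates, the best size-independent shortfall of a posted price is $\Theta(T^{2/3})$, and it is attained in linear time (Theorem 3).

### C. Notations and Nomenclature

We write $[x]^+=\max\{x,0\}$, $[x]^-=\max\{-x,0\}$ and $\dot y_t=y_{t+1}-y_t$. Projection onto an interval $I$ is $\mathrm{clip}_I$. For shares, renewables, demands and rewards, a coalition subscript denotes a sum, as in $\xi_S=\sum_{i\in S}\xi_i$. The positive constants $c,C,T_0$ depend only on the battery and tariff parameters and on the bound $L$ below. They never depend on $N$, $T$ or the shares.

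## II. Energy Community Model

The model is that of [1], with each member's devices merged into one load. Members $\mathcal N=\{1,\dots,N\}$ operate over intervals $t=0,\dots,T-1$, where $T\ge2$ is known.

### A. Member Resources

The *input* of interval $t$ consists of:

- renewables $g_{it}\ge0$;
- continuous, nondecreasing, strictly concave utilities $U_{it}$ on $[\underline d_{it},\overline d_{it}]\subset\mathbb R_+$;
- NEM rates $0\le\pi_t^-\le\pi_t^+\le\bar\pi$.

Inputs are otherwise arbitrary, and each is revealed at the start of its interval. Let $f_{it}(p)$ maximize $U_{it}(d)-pd$. The DSO charges $P_t^{\rm NEM}(z)=\pi_t^+[z]^+-\pi_t^-[z]^-$. Loads are *inflexible* if $\underline d_{it}=\overline d_{it}$ for all $i,t$.

The BESS has capacity $E>0$, efficiencies $\tau,\rho\in(0,1]$, and charging and discharging limits $\overline b,\underline b>0$. Changing the SoC by $e$ draws the energy
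$$B(e)=[e]^+/\tau-\rho[e]^-.$$
Put $\overline e=\tau\overline b$ and $\underline e=\underline b/\rho$. A *path* is a sequence with $y_0=0$, $y_t\in[0,E]$ and $\dot y_t\in[-\underline e,\overline e]$. Stored energy has salvage rate $\gamma$, with $\pi_t^-/\tau\le\gamma\le\rho\pi_t^+$. Member $i$ owns a share $\xi_i>0$, and $\xi_{\mathcal N}=1$.

**Assumption 1 (Bounded size per share).** $g_{it}\le\xi_iL$ and $\overline d_{it}\le\xi_iL$ for all $i,t$.

This assumption is in force throughout. We hold the total size of the community fixed as $N$ varies. If household sizes are held fixed instead, our bounds apply to the shortfall divided by $N$.

### B. Community Pricing and Member Reward

Suppose the community battery follows the path $x$, and put $b_t=B(\dot x_t)$. Member $i$ has net consumption $z_{it}=d_{it}+\xi_ib_t-g_{it}$, pays $P_{it}$, and obtains the reward
$$Q_i=\sum_t\big[U_{it}(d_{it})-P_{it}\big]+\gamma\xi_ix_T .$$

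### C. Standalone Coalitions Under DSO Pricing

A departing coalition $S\ne\emptyset$ has a battery whose capacity and limits are scaled by $\xi_S$. If its SoC is $\xi_Sy_t$ for a path $y$, it obtains
$$V_S(y)=\sum_t\max_{(d_i)}\Big[\sum_{i\in S}U_{it}(d_i)-P^{\rm NEM}_t\Big(\sum_{i\in S}d_i+\xi_SB(\dot y_t)-g_{St}\Big)\Big]+\gamma\xi_Sy_T .$$
A *signal* $(a_t)$ drives a path through $y_{t+1}=F(y_t,a_t)$, where
$$F(y,a)=\mathrm{clip}_{[0,E]}\big(y+\mathrm{clip}_{[-\underline e,\overline e]}(a)\big).$$
The myopic schedule of [1], [17] is the path $y^S$ driven by
$$a_t^S=\tau\Big[\frac{g_{St}-f_{St}(\tau\gamma)}{\xi_S}\Big]^+-\frac1\rho\Big[\frac{g_{St}-f_{St}(\gamma/\rho)}{\xi_S}\Big]^- .\tag{1}$$
Thus $V_S(y^S)$ is the welfare of $S$ as a separate community under generalized D-NEM.

**Definition 1 (Shortfall).** The shortfall of $S$ is $\Delta_S:=V_S(y^S)-Q_S$.

Individual rationality means $\Delta_{\{i\}}\le0$ for all $i$. Group rationality means $\Delta_S\le0$ for all $S$.

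### D. Classes of Community Mechanisms

**Definition 2 (Causal mechanism).** The battery action and consumptions in interval $t$ are functions of the inputs up to $t$. Payments may depend on the entire input sequence, provided that their total equals the DSO's total bill.

**Definition 3 (Posted-price mechanism).** This is a causal mechanism that announces a price $p_t\in[\pi_t^-,\pi_t^+]$ based on the inputs up to $t$, with
$$d_{it}=f_{it}(p_t),\qquad P_{it}=p_tz_{it},\qquad p_tz_{\mathcal Nt}=P_t^{\rm NEM}(z_{\mathcal Nt}).$$
It is *aggregate-based* if $(p_t,b_t)$ depends on the renewables only through $g_{\mathcal N0},\dots,g_{\mathcal Nt}$.

Posted-price mechanisms satisfy the uniformity, monotonicity and profit-neutrality axioms of [1] in every interval. Our lower bounds use the following condition.

**Condition ND (Nondegeneracy).** Shares are equal, rates are flat, $\pi^-/\tau<\gamma<\rho\pi^+$, and $L>\overline b$.

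For flat rates we write $\nu^-=\pi^-/\tau$ and $\nu^+=\rho\pi^+$.

## III. Instability of Aggregate-Based Pricing

Appendix A gives a two-member example in which generalized D-NEM violates individual rationality in every battery cycle. No other use of the aggregate renewables can prevent this.

**Proposition 1 (Linear shortfall).** *Under Condition ND, let $N=2$ and $T\ge T_0$. For every aggregate-based posted-price mechanism, there is an input with inflexible loads on which $\Delta_{\{1\}}\ge cT$.*

*Proof:* See Appendix B. ∎

The operator must price a member's surplus before learning what stored energy will be worth. Pricing errors are unavoidable, and an aggregate-based rule cannot tell whether they keep falling on the same member.

## IV. Coalition-Tracking D-NEM and Properties

### A. Community Price

Once $b_t$ is chosen, the operator applies the storage-free D-NEM rule to $\hat g_t=g_{\mathcal Nt}-b_t$:
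$$p_t=\begin{cases}\pi_t^+,&\hat g_t<f_{\mathcal Nt}(\pi_t^+),\\ \pi_t^-,&\hat g_t>f_{\mathcal Nt}(\pi_t^-),\\ \text{a solution in }[\pi_t^-,\pi_t^+]\text{ of }f_{\mathcal Nt}(p)=\hat g_t,&\text{otherwise.}\end{cases}\tag{2}$$
This price is profit-neutral, so it remains only to choose the battery path. Define the arbitrage gain
$$r_t(e)=\gamma e-p_tB(e).$$
It is concave and $\Lambda$-Lipschitz, with $\Lambda=\bar\pi/\tau$. A path is *causal* if $y_{t+1}$ is determined by the inputs up to $t$ and the prices before $t$.

### B. Mixing Battery Paths

Take a finite rooted tree whose leaves, all at the same depth, are causal paths. Split time into $n=\lceil T/D\rceil$ consecutive blocks of length $D$, the last possibly shorter. The gain of leaf $\omega$ in block $k$ is $\Gamma_k(\omega)=\sum_{t\in\text{block }k}r_t(\dot y_t^\omega)$.

An internal node $v$ at depth $j$ has a prior $w_v$ on its children and a learning rate $\eta_j\ge0$. Its weights and gain in block $k$ are
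$$w_{vk}(u)\propto w_v(u)\exp\Big(\eta_j\sum_{k'<k}\Gamma_{k'}(u)\Big),\qquad \Gamma_k(v)=\sum_uw_{vk}(u)\Gamma_k(u).$$
Multiplying weights along branches gives a distribution $W_k$ on the leaves. The *mixture* is the causal path driven, in block $k$, by the signal $\sum_\omega W_k(\omega)\dot y_t^\omega$.

The *flat mixture* of $m$ paths is the case of a depth-one tree with $D=1$, a uniform prior, and $\eta_0=\sqrt{\ln(2m)/T}/(2\Lambda E)$.

### C. The Coalition Tree

Put
$$D=\lceil\min\{\sqrt N,T^{1/3}\}\rceil,\quad J=\lceil\log_2D\rceil,\quad\alpha_j=2^{-j},\quad\bar L=2L/\rho .$$
Lemma 4 in Appendix B constructs, for each $\alpha\in(0,1]$, a finite family $\mathcal C_\alpha$ of causal signals with a prior. On every input, each coalition's signal (1) is within $\bar L\alpha$ of some signal in this family.

Every node of the coalition tree carries a signal, and the root's signal is zero.

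- A node at depth $j<J$ has one child for each signal in $\mathcal C_{\alpha_{j+1}}$, with that family's prior.
- A node at depth $J$ has one leaf for each coalition signal $a^S$, with the uniform prior.
- A child of a depth-$j$ node carries its assigned signal, clipped at each $t$ to lie within $\bar L\alpha_j$ of the parent's signal.

A leaf is the path driven by its signal. The learning rates are specified in the proof of Theorem 1.

**Coalition-Tracking D-NEM.** *Let $x^{\rm grp}$ be the mixture of the coalition tree, and let $x^{\rm ind}$ be the flat mixture of $y^{\{1\}},\dots,y^{\{N\}}$. The battery follows the flat mixture of $x^{\rm grp}$, $x^{\rm ind}$ and $y^{\mathcal N}$. The price is (2), and all gains are evaluated at the prices actually posted.*

### D. Stability Properties

**Theorem 1 (Near-stability with a posted price).** *Coalition-Tracking D-NEM is a posted-price mechanism. On every input satisfying Assumption 1:*

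1. *$\Delta_S\le C\,\Phi(N,T)\ln^{3/2}T$ for every coalition $S$;*
2. *$\Delta_{\{i\}}\le C\xi_i\sqrt{T\ln(2N)}$ for every member $i$;*
3. *$\Delta_{\mathcal N}\le C\sqrt T$.*

*Proof:* See Appendix B. ∎

The theorem allows time-of-use rates, losses, rate limits and unequal shares. Part 3 says that the community loses at most $O(\sqrt T)$ of the welfare of generalized D-NEM. If $x^{\rm grp}$ is omitted, parts 2 and 3 still hold, and the operator simulates only $O(N)$ batteries.

The exponents come from two competing effects. Within a block, a myopic battery responds to averages over its members. Learning these responses costs about $D\sqrt n$, regardless of $N$. Across blocks, a coalition carries only its SoC, which is worth $O(1)$. Learning this part costs $\min\{\sqrt{Nn},n\}$. The choice of $D$ balances the two.

## V. Limits of Stability Under Arbitrary Transfers

Personalized prices, uplifts and end-of-year settlements cannot improve substantially on Theorem 1.

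**Theorem 2 (Lower bound for every causal mechanism).** *Under Condition ND, let $N\ge4$ and $T\ge T_0$. For every causal mechanism, there is an input with identical, time-invariant utilities and a coalition $S$ such that*
$$\Delta_S+\Delta_{\mathcal N\setminus S}\ \ge\ c\,\min\big\{(N/\ln T)^{1/4}T^{1/2},\ T^{2/3}\big\}.$$

*Proof:* See Appendix B. ∎

The left side does not depend on how the bill is divided. The two groups, each running the simple myopic rule, would together have earned more than the community did.

Under Condition ND, Theorems 1 and 2 determine the minimax shortfall within a factor $O(\ln^{7/4}T)$, both for posted prices and for all causal mechanisms. Up to logarithms, it grows like $N^{1/4}$ until $N$ reaches $T^{2/3}$, and then stops growing.

## VI. Dynamic NEM With Inflexible Loads

For inflexible loads and flat rates, the operator can keep the myopic dispatch $x=y^{\mathcal N}$ and change only the salvage rate used in the price. For $\nu\in[\nu^-,\nu^+]$, let
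$$\pi_t(\nu)=\begin{cases}\pi^+,&z_{\mathcal Nt}>0,\\ \pi^-,&z_{\mathcal Nt}<0,\\ \tau\nu,&z_{\mathcal Nt}=0,\ b_t\ge0,\\ \nu/\rho,&z_{\mathcal Nt}=0,\ b_t<0.\end{cases}$$
This price is nondecreasing in $\nu$, lies in $[\pi^-,\pi^+]$, and is profit-neutral. The net consumptions do not depend on it.

Use blocks of length $D=\lceil T^{1/3}\rceil$. Call interval $t$ *empty* if $z_{\mathcal Nt}>0$ and $x_{t+1}=0$. Call it *full* if $z_{\mathcal Nt}<0$ and $x_{t+1}=E$.

At the end of a block, find for each $t$ in it the first empty or full interval at or after $t$ in that block. Set $\lambda_t=\nu^+$ if that interval is empty, $\lambda_t=\nu^-$ if it is full, and $\lambda_t=\gamma$ if there is none. The *hindsight price* is $p_t^*=\pi_t(\lambda_t)$.

**Ledger D-NEM.** *Let $\mathbf v_t=(z_{it}/\sqrt{\xi_i})_{i\in\mathcal N}$. Let $\mathbf o_k=\sum(p_t-p_t^*)\mathbf v_t$, summed over the first $k$ blocks, with $\mathbf o_0=0$. In block $k$, post $p_t=\pi_t(\nu^-)$ if $\langle\mathbf o_{k-1},\mathbf v_t\rangle>0$, and $p_t=\pi_t(\nu^+)$ otherwise.*

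The ledger $\mathbf o_k$ records past overpayments. The price favors those who have overpaid, as in Blackwell's strategy [10].

**Theorem 3 (Exact size-independent order).** *Let loads be inflexible and rates flat.*

1. *Ledger D-NEM is a posted-price mechanism using $O(NT)$ arithmetic operations in total. For every $S$ and every path $y$, even one chosen in hindsight, $V_S(y)-Q_S\le CT^{2/3}$.*
2. *Under Condition ND, for each $T\ge T_0$ there is an $N$ such that every posted-price mechanism has $\max_S\Delta_S\ge cT^{2/3}$ on some input.*

*Proof:* See Appendix B. ∎

Here ex-post settlement does help. With a single block, the hindsight prices give exact group rationality, consistent with [3], [4]. By Theorem 2, flexible demand removes this possibility.

## VII. Conclusion

A shared battery destroys the exact stability of D-NEM. Against myopic outside options, and with bounded size per share, the unavoidable worst-case shortfall is $\min\{N^{1/4}T^{1/2},T^{2/3}\}$ up to logarithms. A uniform ex-ante price attains this rate, but it must use member-level data.

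Two gaps remain. The bounds for flexible loads differ by logarithmic factors. The coalition tree is also at least exponentially large, and we do not know an efficient mechanism with the same group guarantee for flexible loads. As in [1], members are assumed to be truthful price takers.

## Appendix A: Numerical Example

Two members own equal shares of a lossless battery with $E=\overline b=\underline b=2$. Each consumes one unit per interval. The rates are $\pi^+=0.5$ and $\pi^-=0.2$, and $\gamma=0.3$. Renewables alternate between $(2,1)$ and $(0,0)$.

Alone, member 1 stores its surplus unit, uses it in the next interval, and pays nothing.

Under generalized D-NEM, the battery first charges one unit and the price is $0.3$. Member 1 has $z_1=-0.5$ and receives $0.15$. Next, the battery discharges one unit and the community imports at $0.5$. Member 1 has $z_1=0.5$ and pays $0.25$.

All batteries are then empty again. Hence $\Delta_{\{1\}}=0.05\,T$ for even $T$.

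## Appendix B: Proofs

**Lemma 1 (Reduction to arbitrage).** *Suppose $p_t\in[\pi_t^-,\pi_t^+]$, $d_{it}=f_{it}(p_t)$ and $P_{it}=p_tz_{it}$. For every $S$ and every path $y$,*
$$V_S(y)-Q_S\le\xi_S\sum_t\big[r_t(\dot y_t)-r_t(\dot x_t)\big].$$

*Proof.* Let $\phi_{it}=\max_d[U_{it}(d)-p_t(d-g_{it})]$. Then $Q_i=\sum_t[\phi_{it}+\xi_ir_t(\dot x_t)]$. Since $P^{\rm NEM}_t(z)\ge p_tz$ for all $z$,
$$V_S(y)\le\sum_t\Big[\sum_{i\in S}\phi_{it}+\xi_Sr_t(\dot y_t)\Big].$$
Subtracting gives the claim. ∎

**Lemma 2 (Contraction).** *If $y_{t+1}=F(y_t,a_t)$ and $y'_{t+1}=F(y'_t,a'_t)$, with $y_t,y'_t\in[0,E]$, then*
$$|\dot y_t-\dot y'_t|\le|y_t-y'_t|-|y_{t+1}-y'_{t+1}|+2|a_t-a'_t|.$$

*Proof.* The map $F(\cdot,a)$ is nondecreasing and 1-Lipschitz, so equality holds when $a'_t=a_t$. Changing the second signal from $a_t$ to $a_t'$ moves each of $y'_{t+1}$ and $\dot y'_t$ by at most $|a_t-a_t'|$. ∎

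**Lemma 3 (Regret of a mixture).** *Suppose that, in every block, the gains of leaves below any depth-$j$ node differ by at most $R_j$, where $R_j\ge\Lambda E$. Let $x$ be the mixture, and let $v_0,v_1,\dots$ be the branch from the root to a leaf $\omega$. For every price sequence in $[0,\bar\pi]$,*
$$\sum_t\big[r_t(\dot y^\omega_t)-r_t(\dot x_t)\big]\le\sum_j\varepsilon_j,\qquad\varepsilon_j=\frac{\ln(1/w_{v_j}(v_{j+1}))}{\eta_j}+2\eta_jnR_j^2 .$$
*If $\eta_j=0$, take $\varepsilon_j=nR_j$ instead.*

*Proof.* The gains of the children of $v=v_j$ lie in an interval of length $R_j$. For $\eta_j>0$, Hoeffding's lemma gives
$$\ln\sum_uw_{vk}(u)e^{\eta_j\Gamma_k(u)}\le\eta_j\Gamma_k(v)+\eta_j^2R_j^2/8 .$$
Summed over $k$, the left side equals $\ln\sum_uw_v(u)e^{\eta_j\sum_k\Gamma_k(u)}$. Keeping only $u=v_{j+1}$, we obtain
$$\sum_k\big[\Gamma_k(v_{j+1})-\Gamma_k(v_j)\big]\le\frac{\ln(1/w_{v_j}(v_{j+1}))}{\eta_j}+\frac{\eta_jnR_j^2}{8}.\tag{3}$$
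For $\eta_j=0$, the left side of (3) is at most $nR_j$. Summing over $j$ compares $\omega$ with the root.

It remains to compare the root with $x$. Within block $k$, put $\bar y_t=\sum_\omega W_k(\omega)y_t^\omega$. By concavity, $\sum_{t\in\text{block }k}r_t(\dot{\bar y}_t)\ge\Gamma_k(v_0)$.

An update at depth $j$ multiplies every weight by at least $e^{-\eta_jR_j}$, so it moves the weights by at most $\eta_jR_j$ in total variation. Coupling down the tree, $W_k$ and $W_{k+1}$ differ by at most $\sum_j\eta_jR_j$. Thus $\bar y$ jumps by at most $E\sum_j\eta_jR_j$ between blocks.

Within a block, $\bar y$ respects the battery limits, so $x$ and $\bar y$ are both driven by the signal $\dot{\bar y}_t$. They start together at zero. Summing Lemma 2 gives
$$\sum_t|\dot x_t-\dot{\bar y}_t|\le nE\sum_j\eta_jR_j.$$
The resulting loss of gain is at most $\Lambda nE\sum_j\eta_jR_j\le n\sum_j\eta_jR_j^2$. Adding this to (3) proves the lemma. ∎

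**Lemma 4 (Size-independent cover).** *Let $H=2+\ln(2T+1)$ and $\alpha\in(0,1]$. There is a finite family $\mathcal C_\alpha$ of causal signals, with a prior $w$, such that for every input and every $S$, some $\zeta\in\mathcal C_\alpha$ satisfies*
$$\max_t|a_t^\zeta-a_t^S|\le\bar L\alpha,\qquad\xi_S\ln(1/w(\zeta))\le H/\alpha^2 .$$

*Proof.* Define vectors $\mathbf u_0,\dots,\mathbf u_{2T-1}$ and $\boldsymbol\theta$ in $\mathbb R^N$ by
$$u_{2t,i}=\frac{g_{it}-f_{it}(\tau\gamma)}{L\sqrt{\xi_i}},\qquad u_{2t+1,i}=\frac{g_{it}-f_{it}(\gamma/\rho)}{L\sqrt{\xi_i}},\qquad\theta_i=\frac{\sqrt{\xi_i}\,\mathbf 1_{i\in S}}{\xi_S}.$$
Then $\|\mathbf u_s\|\le1$ by Assumption 1, and $\|\boldsymbol\theta\|^2=1/\xi_S$. The two fractions in (1) are $L\langle\mathbf u_{2t},\boldsymbol\theta\rangle$ and $L\langle\mathbf u_{2t+1},\boldsymbol\theta\rangle$.

Index the family by the vectors $\zeta\in\mathbb Z^{2T}$ with $\|\zeta\|_1\le1/(\alpha^2\min_i\xi_i)$. Put $\hat{\boldsymbol\theta}_s=\alpha\sum_{s'\le s}\zeta_{s'}\mathbf u_{s'}$. Define $a^\zeta$ by (1), with each $\langle\mathbf u_s,\boldsymbol\theta\rangle$ replaced by $\langle\mathbf u_s,\hat{\boldsymbol\theta}_s\rangle$. This signal is causal.

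Take $w(\zeta)\propto(2T+1)^{-\|\zeta\|_1}$. The normalizing sum is at most $(1+1/T)^{2T}\le e^2$, so
$$\ln(1/w(\zeta))\le2+\|\zeta\|_1\ln(2T+1).$$

Given $S$, start from $\hat{\boldsymbol\theta}=0$ and process $s=0,1,\dots$ in order. While $|\langle\mathbf u_s,\boldsymbol\theta-\hat{\boldsymbol\theta}\rangle|>\alpha$, add $\pm\alpha\mathbf u_s$ to $\hat{\boldsymbol\theta}$, with the sign of that inner product. Each addition lowers $\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2$ by at least $\alpha^2$. There are therefore at most $1/(\xi_S\alpha^2)$ additions in total.

Let $\zeta_s$ be the signed number of additions at step $s$. Then $\|\zeta\|_1\le1/(\xi_S\alpha^2)$, which gives the second inequality. Each fraction in (1) is approximated within $L\alpha$, which gives the first. ∎

### Proof of Theorem 1

All the paths used are causal, and (2) is profit-neutral. Hence the mechanism is a posted-price mechanism.

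*Every myopic path is a leaf.* Fix the input and $S$. At each depth $j<J$, follow the child given by Lemma 4, and at depth $J$ take the leaf labeled $S$.

We claim that the depth-$j$ node on this branch has a signal within $\bar L\alpha_j$ of $a^S$. This holds at the root, because $|a^S_t|\le\bar L$. If it holds at depth $j$, the clipping interval contains $a^S_t$, so clipping cannot increase the child's error. The claim follows by induction. By the same argument, the leaf's signal is exactly $a^S$, and its path is $y^S$.

*Ranges.* Every leaf below a depth-$j$ node has a signal within $\bar L\sum_{j'\ge j}\alpha_{j'}\le2\bar L\alpha_j$ of that node's signal. By Lemma 2, the block gains of two such leaves differ by at most $\Lambda(E+8\bar LD\alpha_j)$.

Since $D\alpha_j>1/2$ for $j\le J$, we may take
$$R_j=KD\alpha_j,\qquad K=\Lambda(2E+8\bar L).$$
Note that $R_j\ge\Lambda E$ and $R_J\le K$.

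*Learning rates.* For $j<J$, set $\eta_j=\sqrt{H/n}/(\alpha_{j+1}R_j)$. Lemma 4 and $\xi_S\le1$ give
$$\xi_S\varepsilon_j\le3R_j\sqrt{nH}/\alpha_{j+1}=6KD\sqrt{nH}.$$
Set $\eta_J=\sqrt{N/n}/R_J$ if $N\le n$, and $\eta_J=0$ otherwise. In both cases $\varepsilon_J\le3K\min\{\sqrt{nN},n\}$. By Lemma 3,
$$\xi_S\sum_t\big[r_t(\dot y^S_t)-r_t(\dot x_t^{\rm grp})\big]\le6KJD\sqrt{nH}+3K\min\{\sqrt{nN},n\}.\tag{4}$$

Let $q=\min\{\sqrt N,T^{1/3}\}$, so that $\Phi=\sqrt{Tq}$. We have $q\le D\le2q$ and $n\le2T/D$. Hence $D\sqrt n\le2\Phi$ and $\min\{\sqrt{nN},n\}\le2\Phi$. Both $J$ and $H$ are $O(\ln T)$, so (4) is at most $C\Phi\ln^{3/2}T$.

*Combining the paths.* Lemma 3 with $R_0=2\Lambda E$ shows that a flat mixture of $m$ paths trails each of them by at most $6\Lambda E\sqrt{T\ln(2m)}$. Thus $x^{\rm ind}$ trails each $y^{\{i\}}$ by at most $C\sqrt{T\ln(2N)}$. The actual path trails each of $x^{\rm grp}$, $x^{\rm ind}$ and $y^{\mathcal N}$ by at most $C\sqrt T$.

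These bounds hold for every price sequence, and so for the one generated by (2). Lemma 1 now gives all three parts. ∎

### Inputs for the Lower Bounds

Assume Condition ND. Put
$$\ell=(L-\overline b)/2,\qquad c_0=\min\{\ell,\overline b\},\qquad D_0=\big\lceil\max\{2E/(\tau c_0),\,E/\underline e\}\big\rceil .$$
Every member has $Nd_{it}\in[\ell,\bar\ell]$. We take $\bar\ell=2\ell$ in the *flexible* case and $\bar\ell=\ell$ in the *inflexible* case. The utility is $u(Nd)/N$, where
$$u(d)=\tau\gamma d-\kappa(d-\ell)^2.$$
Here $\kappa>0$ is small enough that $u$ is nondecreasing and $\kappa\ell^2T\le1$.

Let $G_{it}=Ng_{it}$, and let $G_{St}$ be its *average* over $S$. Since $f_{it}(p)=\ell/N$ for $p\ge\tau\gamma$, the myopic battery of $S$ tries to draw $G_{St}-\ell$ per unit of share.

Fix $D\ge D_0$ with $T\ge12D$. Let $n$ be the largest odd integer not exceeding $T/(3D)$, so that $n\ge T/(6D)$. There are $n$ episodes, each with three phases of $D$ intervals.

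1. *Loading.* There are $M$ pairs of members. In episode $k$, the two members of pair $j$ have $G_{it}=\ell+E/(2\tau D)\pm\beta h_{jk}$, where $h_{jk}\in\{\pm1\}$ and $0<\beta\le c_0/2$. Unpaired members have $G_{it}=\ell+c_0$.
2. *Test.* If $\lambda_k=\nu^+$, the intervals are *dark*: all $G_{it}=0$. If $\lambda_k=\nu^-$, they are *bright*: all $G_{it}=L$.
3. *Flush.* All intervals are dark.

Leftover intervals extend the last flush. The $\lambda_k\in\{\nu^-,\nu^+\}$ are independent with mean $\gamma$. Since $E/(\tau D)\le c_0/2$, these inputs satisfy Assumption 1. A dark phase empties every myopic battery, and a bright phase fills it.

Let $y^{(k)}$ denote the value of a path $y$ at the end of loading phase $k$. Define
$$(\tilde p_t,\nu_t)=\begin{cases}(\tau\gamma,\gamma)&\text{in loading intervals},\\ (\pi^+,\nu^+)&\text{in dark intervals},\\ (\pi^-,\nu^-)&\text{in bright intervals},\end{cases}$$
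$$A_S=\sum_t\Big[\max_{d\in[\ell,\bar\ell]}(\tau\gamma-\tilde p_t)d+\tilde p_tG_{St}\Big]+E\sum_k(\nu^+-\lambda_k).$$
The quantity $\xi_SA_S$ is additive over disjoint coalitions.

**Lemma 5 (Value on these inputs).** *For every $S$ and every path $y$,*
$$V_S(y)\le\xi_S\Big[A_S+\sum_k(\lambda_k-\gamma)y^{(k)}\Big].\tag{5}$$
*Suppose that $0\le G_{St}-\ell\le c_0$ in every loading interval. In the inflexible case, suppose also that the battery of $S$ can store this entire surplus in each loading phase. Then, for $y=y^S$, the two sides of (5) differ by at most $\xi_S$.*

*Proof.* We have $u(d)\le\tau\gamma d$, $P^{\rm NEM}(z)\ge\tilde p_tz$, and $\tilde p_tB(e)\ge\nu_te$ for all $e$. Therefore, per unit of share, the surplus in interval $t$ is at most
$$\max_d(\tau\gamma-\tilde p_t)d+\tilde p_tG_{St}-\nu_t\dot y_t.$$
With $\nu_T=\gamma$, summation by parts gives
$$\gamma y_T-\sum_{t<T}\nu_t\dot y_t=\sum_{t=1}^T(\nu_t-\nu_{t-1})y_t .$$
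In episode $k$, the end of loading contributes $(\lambda_k-\gamma)y^{(k)}$. The end of the test contributes at most $(\nu^+-\lambda_k)E$, and the end of the flush at most zero. This proves (5).

For $y^S$, the last two bounds are equalities, since a bright phase fills the battery and a flush empties it. Choose equal consumptions as follows.

- In loading intervals, the battery does not discharge. Consume $\ell$ plus any overflow, which is at most $c_0\le\ell$ and is zero in the inflexible case. Net consumption is zero.
- In dark intervals, the battery does not charge. Consume $\ell$. Net consumption is nonnegative.
- In bright intervals, the battery does not discharge. Consume $\bar\ell$. Net consumption is at most $2\ell+\overline b-L=0$.

Every inequality used above is then tight, except $u(d)\le\tau\gamma d$. That one loses at most $\kappa\ell^2T\le1$ in total. ∎

For $s\in\{\pm1\}^M$, let $S(s)$ contain the member of each pair $j$ whose perturbation is $s_j\beta h_{jk}$. Put $Z_k=M^{-1}\sum_js_jh_{jk}$. Suppose that
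$$\beta|Z_k|\le E/(2\tau D)\quad\text{for all }k.\tag{6}$$
Then $S(s)$ meets the conditions of Lemma 5, and its myopic path ends loading phase $k$ at $E/2+\tau D\beta Z_k$.

We also use $\mu:=n^{-1}\mathbb E|\epsilon_1+\dots+\epsilon_n|$ for independent uniform signs $\epsilon_k$. The second and fourth moments of the sum give $(3n)^{-1/2}\le\mu\le n^{-1/2}$.

### Proof of Theorem 2

Use the flexible input with $M=\lfloor N/4\rfloor\ge N/7$. Let the $h_{jk}$ be independent uniform signs, independent of $(\lambda_k)$. Set
$$q=\max\big\{1,\min\{T^{1/3},\sqrt{N/\ln T}\}\big\},\qquad D=D_0\lceil q\rceil,$$
$$C_0=\sqrt{12D_0}+6,\qquad\beta=\min\Big\{\frac{c_0}2,\frac{E}{4\tau D_0C_0}\Big\}.$$
For $T\ge T_0$, we have $T\ge12D$ and $n\ge T/(12D_0q)\ge q^2/(12D_0)$.

Put $\sigma_k=\mathrm{sign}(\lambda_k-\gamma)$, $s_j=\mathrm{sign}\sum_k\sigma_kh_{jk}$ and $S=S(s)$. Given $(\lambda_k)$, the variables $s_jh_{jk}$ are independent across $j$. By symmetry in $k$, their mean is $\sigma_k\mu$.

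By Hoeffding's inequality and a union bound, with probability at least $1-2/T$,
$$|Z_k|\le\mu+\sqrt{28\ln T/N}\quad\text{for all }k.$$
If $q>1$, the right side is at most $C_0/q$. If $q=1$, then $|Z_k|\le C_0/q$ trivially. Since $D\le2D_0q$, (6) holds with probability at least $1-2/T$.

Assume (6). The paired members of $S^c=\mathcal N\setminus S$ have average loading surplus in $[0,c_0/2]$. At least two thirds of $S^c$ are unpaired, so its average surplus lies in $[c_0/2,c_0]$. Thus Lemma 5 applies to $S^c$, and its battery is full at the end of every loading phase.

Whatever the payments are, $Q_{\mathcal N}\le V_{\mathcal N}(x)$. Apply Lemma 5 to $S$, $S^c$ and $\mathcal N$. The additive terms cancel, leaving $\Delta_S+\Delta_{S^c}\ge X-1$, where
$$X=\sum_k(\lambda_k-\gamma)\Big[\xi_S\big(E/2+\tau D\beta Z_k\big)+\xi_{S^c}E-x^{(k)}\Big].$$

Define $X$ by this formula on all outcomes. The shares $\xi_S$ and $\xi_{S^c}$ are deterministic, and causality makes $x^{(k)}$ independent of $\lambda_k$. Hence
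$$\mathbb EX=\xi_S\tau D\beta\,n\mu\,\mathbb E|\lambda_1-\gamma|\ge cD\sqrt n\ge c'\sqrt{Tq}.$$
Since $|X|\le CT$, the outcomes violating (6) contribute at most $2C$ to this expectation. For $T\ge T_0$, some outcome satisfying (6) therefore has $X-1\ge c'\sqrt{Tq}/2$. This proves the theorem. ∎

### Proof of Proposition 1

We first derive an inequality that is also used for Theorem 3. Take the inflexible input with $N=2M$, so that all members are paired. Consider any posted-price mechanism, and let $\bar p_k$ be its average price in loading phase $k$. Let $S=S(s)$ satisfy (6).

Members differ only in their renewables, so
$$Q_S/\xi_S=Q_{\mathcal N}+\beta D\sum_k\bar p_kZ_k,\qquad A_S=A_{\mathcal N}+\tau\gamma\beta D\sum_kZ_k .$$
Here $\xi_S=1/2$. Applying Lemma 5 to $S$ and to $\mathcal N$ gives
$$2\Delta_S\ge\beta D\sum_k(\tau\lambda_k-\bar p_k)Z_k+\sum_k(\lambda_k-\gamma)\big(E/2-x^{(k)}\big)-1 .\tag{7}$$
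Let $\delta=\min_{p\in\mathbb R}\mathbb E|\tau\lambda_1-p|>0$. Let $\sigma_k\in\{\pm1\}$ now be the sign of $\tau\lambda_k-\bar p_k$, with ties broken arbitrarily.

For the proposition, take $M=1$, $s_1=1$, $D=D_0$ and $\beta=E/(2\tau D_0)$. Then (6) holds for every $h$.

The aggregate renewables do not depend on $h$. For an aggregate-based mechanism, $\bar p_k$ and $x^{(k)}$ are therefore functions of $\lambda_1,\dots,\lambda_{k-1}$ alone. We may choose $h_{1k}=\sigma_k$ without changing them, which makes $Z_k=\sigma_k$.

Taking expectations in (7) gives $2\,\mathbb E\Delta_{\{1\}}\ge\beta D_0n\delta-1$. For $T\ge T_0$, some outcome has $\Delta_{\{1\}}\ge cT$. ∎

### Proof of Theorem 3

*Part 1.* The ledger uses only completed blocks, so the price is causal. Hindsight prices are computed in one backward pass per block, and each interval needs $O(N)$ further operations.

We first show that $\dot x_t$ maximizes $\lambda_te-p_t^*B(e)$ over $e\in[-\underline e,\overline e]$. This function has slope $\lambda_t-\rho p_t^*$ for $e<0$ and slope $\lambda_t-p_t^*/\tau$ for $e>0$.

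- If $z_{\mathcal Nt}=0$, the definition of $\pi_t$ makes the function flat and maximal on a side of zero containing $\dot x_t$.
- If $z_{\mathcal Nt}>0$, then $\dot x_t\le0$, $p^*_t=\pi^+$, and the function is nonincreasing. Either $\dot x_t=-\underline e$, or the interval is empty. In the latter case $\lambda_t=\nu^+$, and the function is flat for $e\le0$.
- If $z_{\mathcal Nt}<0$, then $\dot x_t\ge0$, $p^*_t=\pi^-$, and the function is nondecreasing. Either $\dot x_t=\overline e$, or the interval is full. In the latter case $\lambda_t=\nu^-$, and the function is flat for $e\ge0$.

Let $Q^*_S$ be the reward that $S$ would receive at the prices $p^*_t$, and put $\lambda_T=\gamma$. By Lemma 1 and the maximization just shown,
$$V_S(y)-Q_S^*\le\xi_S\sum_{t<T}(\gamma-\lambda_t)(\dot y_t-\dot x_t)=\xi_S\sum_{t=1}^T(\lambda_t-\lambda_{t-1})(y_t-x_t).$$
Within a block, $\lambda_t\ne\lambda_{t-1}$ only if interval $t-1$ is empty or full. Then $(\lambda_{t-1},x_t)$ equals $(\nu^+,0)$ or $(\nu^-,E)$, and the corresponding term is nonpositive. Each of the $n=\lceil T/D\rceil$ block ends contributes at most $E(\nu^+-\nu^-)$. Thus
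$$V_S(y)-Q_S^*\le nE(\nu^+-\nu^-).\tag{8}$$

The myopic dispatch has $|b_t|\le L$. Hence $|z_{it}|\le2\xi_iL$ and $\|\mathbf v_t\|\le2L$. Because $\pi_t(\cdot)$ is nondecreasing, the pricing rule ensures
$$(p_t-p_t^*)\langle\mathbf o_{k-1},\mathbf v_t\rangle\le0$$
throughout block $k$. It follows that $\|\mathbf o_k\|^2\le\|\mathbf o_{k-1}\|^2+(2L\bar\pi D)^2$. By the Cauchy–Schwarz inequality,
$$Q_S^*-Q_S=\sum_{i\in S}\sqrt{\xi_i}\,o_{n,i}\le\|\mathbf o_n\|\le2L\bar\pi D\sqrt n .\tag{9}$$
With $D=\lceil T^{1/3}\rceil$, both (8) and (9) are $O(T^{2/3})$.

*Part 2.* Use the inflexible input. Take $q=T^{1/3}$, and define $D$, $C_0$ and $\beta$ from $q$ as in the proof of Theorem 2. Let $M=2^n$ and $N=2M$, and let the rows $(h_{j1},\dots,h_{jn})$ enumerate $\{\pm1\}^n$.

With $\sigma_k$ defined as after (7), choose $s_j=\mathrm{sign}\sum_k\sigma_kh_{jk}$. Then $Z_k=\sigma_k\mu$ exactly. Since $\mu\le C_0/q$, (6) holds.

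The array $h$ is fixed, so causality makes $\bar p_k$ and $x^{(k)}$ independent of $\lambda_k$. Taking expectations in (7) gives
$$2\,\mathbb E\Delta_{S(s)}\ge\beta Dn\mu\delta-1\ge cT^{2/3}$$
for $T\ge T_0$. Some outcome and its coalition $S(s)$ attain at least this expectation. ∎
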